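# Resale Limits: A Sharp Information-Theoretic Law Relating Training Data to Model Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A model sold one answer at a time remains monetizable only until its buyers can rebuild it. Known general bounds on the number of answers this takes grow with the complexity of the model class and with the inverse of the target error. We show that, for computationally unbounded buyers, the number $n$ of private training examples gives a bound with neither dependence.

Suppose the examples are i.i.d., the input distribution and the owner's algorithms are public, and answers are probability vectors. Then $N>n$ ordinary queries suffice to build a model whose expected excess log loss is at most **$N/(N-n)$ times** that of the service. This holds for every ground truth, architecture and defense, including randomized and stateful ones. The factor is asymptotically optimal.

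We treat three further settings. If answers are samples from a label set $\mathcal Y$, with squared Hellinger loss $\varepsilon$, the worst-case cost of coming within a constant factor is $\Theta(n\log(|\mathcal Y|/\varepsilon))$ queries, provided $\varepsilon$ is small and $n\varepsilon$ is large. For fixed binary classifiers with small error, on tasks drawn from a known prior, chosen queries nearly attain the factor $N/(N-n)$ in classification error, with $N$ counted in expectation. Finally, for efficient tasks and owners with polynomially many labels, beating the law against polynomial-time buyers requires infinitely-often one-way functions. One-way functions suffice to beat it on some tasks.

## 1 Introduction

Cheng et al. [1] introduced OML (open-access, monetizable and loyal model serving), in which a model runs on the user's machine and each inference requires a token from the owner. Obfuscation, enclaves and encryption can protect the weights. They cannot protect the answers, which are the product being sold. Every OML scheme, like every prediction API, therefore depends on one question: *how many answers can an owner sell before the buyers no longer need the owner?*

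### 1.1 The Fundamental Resale Problem

Model extraction was introduced by Tramèr et al. [2] and related to active learning by Chandrasekaran et al. [3]. Defenses that monitor queries [4] or perturb answers [5] have since been analyzed. Two kinds of general query bound are available.

**Bounds from model complexity.** Theorem 3 of [1] extracts a model of pseudo-dimension $d$ to squared error $\varepsilon$ with $O(d/\varepsilon^2)$ queries. Ghazi, Manurangsi and Steinke [6] allow arbitrary stateful defenses. If the server stays within total variation $\alpha$ of a model in a class $\mathcal H$, their unbounded attacker reaches error $2(\alpha+\sqrt{\ln|\mathcal H|/N})$.

**Bounds from learning reductions.** Hopkins et al. [7] make a learner robust by running it on every labeling of an unlabeled sample. For a learner that uses $n$ examples, additive error $\alpha$ then costs on the order of $n\ln|\mathcal Y|/\alpha^2$ labels.

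Both kinds leave room for an owner who trains a large, accurate model on $n$ examples, perturbs it slightly, and safely sells far more than $n$ answers. The Melange construction of [1] seeks unconditional protection of this kind, by pricing tokens against the sample complexity of the protected layers.

### 1.2 Requirements for a Resolution

We look for a bound with three properties.

- **Universal.** It holds for every training algorithm, defense and ground truth.
- **Competitive.** It compares the extracted model with the service itself, by a factor that tends to one.
- **Scale-free.** The number of queries does not grow as the model becomes larger or more accurate.

Unlike the attack of [6], ours assumes that the owner knows the ground truth only through its examples and that the attacker knows the owner's algorithms. The second assumption can be relaxed at a stated cost.

### 1.3 Our Contributions

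**Core contribution.** For services that return probabilities, we determine the worst-case information-theoretic exchange rate between i.i.d. training examples and sold answers, when the input distribution and algorithms are public.

1. **The resale law.** With $N>n$ queries, an unbounded extractor has at most $N/(N-n)$ times the service's excess log loss (Theorem 1). Thus $2n$ queries lose a factor of two, and $11n$ queries lose ten percent.
2. **Optimality.** For every fixed ratio $N/n>1$, a simple defense attains this factor as $n\to\infty$, even against adaptive queries (Theorem 2).
3. **Sampled answers.** Under squared Hellinger loss $\varepsilon$, the worst-case number of queries is $\Theta(n\log(|\mathcal Y|/\varepsilon))$ for small $\varepsilon$ and large $n\varepsilon$ (Theorem 3).
4. **Hard labels.** For fixed binary classifiers and a known prior, chosen queries attain the law in classification error as that error tends to zero, with the number of queries counted in expectation (Theorem 4).
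5. **The role of cryptography.** If infinitely-often one-way functions do not exist, the law holds on average for polynomial-time extractors on efficient instances, up to inverse-polynomial error. If one-way functions exist, it fails for such extractors on some instance (Theorem 5).

### 1.4 Significance and Impact

**Limits on monetization.** Take a contributor who improves a public base model using $n$ private labels. Under the assumptions of Theorem 1, no wrapper or perturbation can force an unbounded buyer to purchase more than $2n$ tokens, if that buyer accepts twice the excess loss.

**Limits on defenses.** The attack in Theorem 1 sends honest traffic, so no monitor can distinguish it from a legitimate customer. Protection beyond the law has to come from the cost of computation.

## 2 The Resale Law: Formal Definition

### 2.1 Tasks and Pipelines

The input set $\mathcal X$ and label set $\mathcal Y$ are finite but arbitrarily large, with $|\mathcal Y|\ge2$. Information is measured in nats.

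| Symbol | Description |
|---|---|
| $D$ | Public distribution on $\mathcal X$ |
| $P(\cdot\mid x)$ | The *task*: an unknown kernel from $\mathcal X$ to $\mathcal Y$ |
| $S$ | The owner's $n$ i.i.d. examples, with $x\sim D$ and $y\sim P(\cdot\mid x)$ |
| $X_t,\ A_t$ | The $t$-th query and answer |
| $T_t$ | The transcript $(X_1,A_1,\dots,X_t,A_t)$ |
| $Q(\cdot\mid x)$ | The extracted model |
| $\mathrm{KL}(P\Vert Q)$ | Excess log loss, $\mathbb E_{x\sim D}\,\mathrm{KL}(P(\cdot\mid x)\Vert Q(\cdot\mid x))$ |
| $h^2(P,Q)$ | Squared Hellinger loss, $\mathbb E_{x\sim D}\,\frac12\sum_y(\sqrt{P(y\mid x)}-\sqrt{Q(y\mid x)})^2$ |

**Definition 1 (Pipeline).** A pipeline is a randomized algorithm that receives $S$ and then answers queries one at a time, with answers in a finite set. It may keep state, and it has no access to $P$ other than through $S$. It is *immutable* if it fixes a model after training and answers every query from that model.

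A pipeline includes any public base model, the training procedure, the OML wrapper and the defense. Its coins, including cryptographic keys and randomly generated fingerprints, are secret.

Queries are *honest* if they are i.i.d. from $D$. We measure the service on honest queries only, under one of three interfaces.

1. **Probabilities.** Each $A_t$ is a distribution on $\mathcal Y$. The service's loss is
$$\varepsilon_t(P)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X_t)\Vert A_t\big),\qquad \varepsilon(P)=\frac1N\sum_{t=1}^N\varepsilon_t(P).$$
A refusal is scored as a default prediction.
2. **Samples.** Each $A_t$ lies in $\mathcal Y$. Let $M_t(\cdot\mid x)$ be its law given $S$, $T_{t-1}$ and $X_t=x$. Let $\mathcal T_\varepsilon$ be the set of tasks with $\mathbb E\,h^2(P,M_t)\le\varepsilon$ for every $t\le N$.
3. **Hard labels.** The task is a function $f:\mathcal X\to\{0,1\}$. The pipeline trains a classifier $M$ and answers $M(x)$. Its error is $\Pr_{x\sim D}[M(x)\ne f(x)]$.

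### 2.2 Adversarial Model

An *extractor* knows $D$ and the pipeline, buys answers, and outputs a stand-alone model $Q$. It sees no true labels, no training inputs and none of the owner's coins. It is computationally unbounded except in Theorem 5. Our attacks ignore any distributed artifact, so they also apply under white-box access. Expectations include the randomness of $S$.

**Why Direct Approaches Fall Short.** Rerunning the owner's training on $n$ purchased answers can fail completely. Gaussian elimination, for example, does not tolerate one wrong label.

A second approach observes that $S$ holds at most $n\ln|\mathcal Y|$ nats about $P$. The standard chain-rule analysis of Bayesian prediction [8, 9] then gives loss $\varepsilon+n\ln|\mathcal Y|/N$. This is competitive only when $N$ is of order $n\ln|\mathcal Y|/\varepsilon$.

### 2.3 Main Results and Limits

We state five results. Their proofs are in Appendix A.

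First, the size of the training set bounds the owner's advantage.

**Theorem 1 (Resale law).** *For every pipeline with the probability interface and every $N>n$, there is an extractor making $N$ honest queries such that, for every task $P$,*
$$\mathbb E\,\mathrm{KL}(P\Vert Q)\ \le\ \frac{N}{N-n}\,\varepsilon(P).$$
*If the extractor knows only that the pipeline is one of $2^b$ given candidates, the same holds with $b\ln2/(N-n)$ added to the right side.*

Second, the factor cannot be improved.

**Theorem 2 (Optimality).** *Fix $\mu>1$ and $\delta>0$. For all large $n$ there are an input distribution and an immutable pipeline, with binary labels and the probability interface, for which the following holds. For every extractor making at most $\mu n$ adaptive queries, some task $P$ with $0<\varepsilon(P)<\infty$ satisfies*
$$\mathbb E\,\mathrm{KL}(P\Vert Q)\ \ge\ \Big(\frac{\mu}{\mu-1}-\delta\Big)\varepsilon(P).$$

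Third, we consider generative services, where a label may be an entire text and the buyer receives only a sample.

**Theorem 3 (Sampled answers).** *Let $\Lambda=\ln(|\mathcal Y|/\varepsilon)$.*

*(a) Let $1/n\le\varepsilon\le1/2$ and $0<\gamma\le1$. For every pipeline with the sample interface, there is an extractor making $N=O(n\Lambda/\gamma^2)$ honest queries such that $\mathbb E\,h^2(P,Q)\le(1+\gamma)^2\varepsilon$ for every $P\in\mathcal T_\varepsilon$. The implied constant is absolute.*

*(b) For every $C\ge1$ there is $c>0$ with the following property. For every $\mathcal Y$, every $0<\varepsilon\le c$ and every $n\ge1/(c\varepsilon)$, there are an input distribution and an immutable pipeline for which achieving $\mathbb E\,h^2(P,Q)\le C\varepsilon$ on all of $\mathcal T_\varepsilon$ requires at least $cn\Lambda$ queries, even adaptive ones.*

Fourth, for binary classifiers, chosen queries remove the logarithm and recover the factor of Theorem 1.

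**Theorem 4 (Hard labels).** *For every $\mu>1$ and $\gamma>0$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose $f$ is drawn from a prior known to the extractor, and the trained classifier has expected error at most $\varepsilon$. Then some extractor makes at most $\mu n$ queries in expectation and has expected error at most $(1+\gamma)\frac{\mu}{\mu-1}\varepsilon$.*

Fifth, we restrict computation. An *efficient instance*, indexed by $\lambda$, consists of a polynomial-time pipeline with the probability interface and polynomial-time samplers for a description of $P$, for $D$, and for labels given that description. The numbers $n<N$ and $|\mathcal Y|$ are polynomially bounded and efficiently computable. An efficient extractor runs in probabilistic polynomial time and outputs a circuit computing $Q$.

**Theorem 5 (Escaping the law).** *Here all losses are also averaged over $P$.*

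*(a) Suppose infinitely-often one-way functions do not exist. For every efficient instance and polynomial $p$, some efficient extractor making $N$ honest queries has loss at most $\frac N{N-n}\mathbb E\,\varepsilon(P)+1/p(\lambda)$ for all large $\lambda$.*

*(b) Suppose one-way functions exist. For every constant $\alpha>0$ there is an efficient instance with binary labels on which the service has loss at most $\alpha$, while every efficient extractor has loss at least $\ln2-\alpha$, for all large $\lambda$. The extractor may make any polynomial number of adaptive queries.*

**Implications.** Theorem 1 has two consequences for OML.

(i) The extraction game of [1] measures agreement with the owner's model $M$. Take an immutable model with excess log loss $\varepsilon$, and let $N=2n$. Pinsker's inequality and the triangle inequality give
$$\mathbb E\,\mathrm{TV}^2\big(M(\cdot\mid x),Q(\cdot\mid x)\big)\le\big(\sqrt{\varepsilon/2}+\sqrt\varepsilon\big)^2\le3\varepsilon .$$
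So $2n$ queries extract $M$ down to the scale of its own error, whatever its pseudo-dimension.

(ii) An unbounded buyer who accepts a factor $C>1$ in excess loss needs at most $\lceil nC/(C-1)\rceil$ tokens. This caps any unconditional price guarantee against such a buyer, however the protected layers are chosen.

## 3 Road to Extraction: From One Inequality to the Attacks

### 3.1 Substituting the Training Set

We first draw $P$ from a prior. The key step is to replace the owner's sample with another sample that has the same distribution and that the buyer can almost predict.

**Lemma 1 (Substitution).** *Let $T$ be the transcript of any extractor, and let $T'$ be a prefix of fixed length. Let $Z$ be any random variable such that $(P,Z)$ has the same law as $(P,S)$. It may be correlated with $T$ in any way. Then*
$$I(P;T\mid T')\le I(P;Z\mid T').$$

*Proof.* Since $P\to S\to T$ is a Markov chain,
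$$I(P;T')+I(P;T\mid T')=I(P;T)\le I(P;S)=I(P;Z)\le I(P;T')+I(P;Z\mid T').\qquad\square$$

Suppose the first $n$ queries are honest. Let $Z$ consist of these queries together with true labels $Y_t\sim P(\cdot\mid X_t)$, which nobody observes. Under the probability interface, the purchased answers predict these labels with total excess loss $\varepsilon_1+\dots+\varepsilon_n$. As we verify in Appendix A.1, this gives
$$I(P;T\mid T_n)\ \le\ \sum_{t=1}^n\mathbb E\,\varepsilon_t(P).\tag{1}$$

After $n$ sales at loss $\varepsilon$, the entire future of the service therefore holds at most $n\varepsilon$ nats about the task. Whenever a later answer outperforms the buyer's own prediction, it reveals at least the difference. Spreading this budget over $N-n$ further queries gives loss $\varepsilon+n\varepsilon/(N-n)$, which is the law.

### 3.2 The Extractors

> **Algorithm 1: Posterior extraction**
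>
> **Input:** the pipeline, $D$, a prior on tasks, and a budget $N$.
> 1. Buy answers to $N$ honest queries.
> 2. Compute the posterior of $P$ given $T_N$, summing over the owner's possible samples and coins.
> 3. **Return** $Q=\mathbb E[P\mid T_N]$.

A minimax argument then removes the prior, as in the redundancy–capacity theorem [10].

**Samples.** A sample does not come with a predictive distribution. We first build a rough one by the robust testing method of Le Cam and Birgé [11, 12], using the success of the owner's learner to bound the local size of $\mathcal T_\varepsilon$. Lemma 1 then bounds the remaining information, and imitating the service brings the factor close to one.

**Hard labels.** After $n$ honest queries, the extractor asks only questions whose answers carry substantial information about $f$. Selecting queries by information gain is classical [13]. Lemma 1 bounds how many such questions are asked.

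| Interface | Loss | Queries | Ratio to the service |
|---|---|---|---|
| Probabilities | Excess log loss | $N$, honest | $N/(N-n)$ |
| Samples, $\varepsilon\ge1/n$ | Squared Hellinger | $O(n\Lambda/\gamma^2)$, honest | $(1+\gamma)^2$ |
| Hard labels, known prior, small $\varepsilon$ | Error | $N$ expected, chosen | $(1+\gamma)N/(N-n)$ |

## 4 Conclusion

When a model's advantage comes from $n$ random labels and it sells probabilities, an unbounded buyer can acquire that advantage up to the factor $N/(N-n)$, and this is the best general guarantee.

Our results do not cover owners who choose which inputs to label, or whose input distribution is secret. They also do not give a practical attack. Theorem 5 shows that efficient extraction fails on a contrived task if one-way functions exist. Determining which natural tasks support such computational protection remains open.

## Appendix A: Proofs for Section 2.3

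**Standing conventions.** Priors are finitely supported. We use the chain rule, data processing, Fano's inequality, and the following standard bound. For any distribution $R_V$ that depends only on $V$,
$$I(W;U\mid V)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid W,V)\,\Vert\,R_V\big).\tag{2}$$
The distance $h$ satisfies the triangle inequality, $h^2$ is convex in each argument, and $2h^2\le\mathrm{KL}$.

An extractor making $N$ honest queries can be taken to be a map from the finitely many transcripts to kernels. These maps form a compact convex set $\mathcal E$ in a Euclidean space. For a fixed task, both expected losses are convex and lower semicontinuous on $\mathcal E$.

**Lemma 2 (Removing the prior).** *For $i\in\mathcal I$, let $F_i:\mathcal E\to[0,\infty]$ be convex and lower semicontinuous, and let $B_i\in[0,\infty)$. Suppose that for every finitely supported distribution $\pi$ on $\mathcal I$, some $q\in\mathcal E$ has $\mathbb E_\pi F_i(q)\le\mathbb E_\pi B_i$. Then a single $q$ has $F_i(q)\le B_i$ for all $i$.*

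*Proof.* The sets $\{q:F_i(q)\le B_i\}$ are closed, so by compactness we may assume that $\mathcal I$ is finite. Let
$$U=\{u\in\mathbb R^{\mathcal I}:\text{ some }q\text{ has }F_i(q)\le u_i\text{ for all }i\}.$$
This set is convex, closed and upward closed. It is nonempty by the hypothesis for uniform $\pi$.

If $B\notin U$, separation gives a probability vector $\pi$ with $\inf_{u\in U}\langle\pi,u\rangle>\langle\pi,B\rangle$. Since $U$ lies in the nonnegative orthant, this remains true after mixing a little of the uniform distribution into $\pi$. For the resulting fully supported $\pi$, the hypothesis supplies a point of $U$ that violates the inequality. $\square$

### A.1 Proof of Theorem 1 (Resale law)

Let $J$ index the candidate pipelines; a known pipeline is the case $b=0$. Draw $W=(P,J)$ from any prior on pairs whose service loss is finite. Write $\bar\varepsilon_t$ for the loss of the $t$-th answer averaged over this prior.

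For each $t$, draw $Y_t\sim P(\cdot\mid X_t)$ with fresh randomness. Let $(X,Y)$ be one more fresh example. These labels are used only in the analysis.

**The first $n$ queries.** Condition on $J$, and let $Z=((X_t,Y_t))_{t\le n}$. Since the queries are honest, $(P,Z)$ has the law of $(P,S)$. Given $W$ and $T_n$, the labels $Y_1,\dots,Y_n$ have law $\prod_{t\le n}P(\cdot\mid X_t)$.

Apply Lemma 1, and then (2) with the reference law $\prod_{t\le n}A_t$:
$$I(P;T_N\mid T_n,J)\le I(P;Y_1,\dots,Y_n\mid T_n,J)\le\sum_{t\le n}\bar\varepsilon_t .$$
This step does not use the honesty of later queries, so it also proves (1). Since $H(J)\le b\ln2$,
$$I(W;T_N\mid T_n)\le b\ln2+\sum_{t\le n}\bar\varepsilon_t.\tag{3}$$

**The remaining queries.** The model $Q=\mathbb E[P\mid T_N]$ has average loss
$$r=H(Y\mid X,T_N)-H(Y\mid X,W).$$
Fix $t\le N$. Replacing $T_N$ by $T_{t-1}$ can only increase the first entropy. Moreover, $(W,T_{t-1},X,Y)$ has the same law as $(W,T_{t-1},X_t,Y_t)$. Therefore
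$$
\begin{aligned}
r&\le I(W;Y_t\mid X_t,T_{t-1})\\
&\le I(W;A_t\mid X_t,T_{t-1})+I(W;Y_t\mid T_t)\\
&\le I(W;A_t\mid X_t,T_{t-1})+\bar\varepsilon_t .
\end{aligned}
$$
The last step is (2) with reference law $A_t$.

Each $X_t$ is independent of $(W,T_{t-1})$. Hence the information terms in the last line, summed over $n<t\le N$, equal $I(W;T_N\mid T_n)$. By (3),
$$(N-n)\,r\le b\ln2+\sum_{t=1}^N\bar\varepsilon_t .$$
This is the claimed bound averaged over an arbitrary prior. Lemma 2 gives one extractor that satisfies it for every pair $(P,J)$ with finite service loss. For the other pairs the claim is vacuous. $\square$

### A.2 Proof of Theorem 2 (Optimality)

**Construction.** Fix $0<\sigma<1/\mu$. Set $\rho=1-1/\mu+\sigma$ and $k=n-\lceil\sqrt n\rceil$. Let $D$ be uniform on $\mathbb F_2^k$. For $s\in\mathbb F_2^k$, the task $P_s$ labels $x$ by $\langle s,x\rangle$.

The pipeline marks each input as *withheld*, independently with probability $\rho$. If its training inputs span $\mathbb F_2^k$, it solves for $s$. It then returns the uniform distribution on withheld inputs and the point mass at $\langle s,x\rangle$ on the others. If the training inputs do not span, it always returns the uniform distribution.

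The latter event has probability at most $2^{k-n}$ and is independent of $s$. Thus $\varepsilon(P_s)=(\rho+o(1))\ln2$, with the same value for every $s$.

**Lower bound.** Let $s$ be uniform. We may assume that the extractor never repeats a query. Each query is then withheld independently with probability $\rho$, so the number of informative answers is dominated by a binomial variable of mean at most $(1-\mu\sigma)n$. With probability $1-o(1)$, this number is at most $k-\Omega(n)$.

Given the transcript and the extractor's coins, $s$ is uniform among the solutions of the revealed equations. So $\langle s,x\rangle$ is unbiased for every $x$ outside the span of the informative queries. On the event above, this is a $1-2^{-\Omega(n)}$ fraction of all inputs.

The extractor's loss averaged over $s$ is therefore at least $(1-o(1))\ln2$. For some $s$, its ratio to $\varepsilon(P_s)$ is at least $1/\rho-o(1)$. Taking $\sigma$ small proves the claim. $\square$

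### A.3 Proof of Theorem 3 (Sampled answers)

We use two classical tools. The first is the inequality of Birgé and Massart [14]: if $p/q\le B$ pointwise, then $\mathrm{KL}(p\Vert q)\le(4+2\ln B)\,h^2(p,q)$.

For a kernel $Q$, let $Q^\circ=(1-\varepsilon)Q+\varepsilon\,\mathrm{Unif}(\mathcal Y)$. Then $P/Q^\circ\le|\mathcal Y|/\varepsilon$ and $h^2(Q,Q^\circ)\le\varepsilon$. Since $\Lambda\ge1$,
$$\mathrm{KL}(P\Vert Q^\circ)\le12\Lambda\big(h^2(P,Q)+\varepsilon\big).\tag{4}$$

The second is a form of Birgé's robust test [12], which we prove for completeness.

**Lemma 3 (Robust test).** *For distributions $p_0,p_1$ on a finite set, let*
$$L=\frac{\sqrt{p_0}+2\sqrt{p_1}}{2\sqrt{p_0}+\sqrt{p_1}},$$
*with $L=1$ where both vanish. For every distribution $R$,*
$$\mathbb E_R L\le1+2h^2(R,p_0)-\tfrac13h^2(p_0,p_1).$$

*Proof.* Put $d=\sqrt{p_1}-\sqrt{p_0}$, $w=\sqrt{p_0}+d/3$, $g=\sqrt R-\sqrt{p_0}$ and $s=g-d/3$. Then
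$$\sqrt R=w+s,\qquad w(L-1)=d/3,\qquad L-1\le1,\qquad\langle w,d\rangle=-\|d\|^2/6.$$
Consequently
$$\mathbb E_R L-1=\sum(w+s)^2(L-1)\le\tfrac13\langle w,d\rangle+\tfrac23\langle s,d\rangle+\|s\|^2=\|g\|^2-\tfrac16\|d\|^2 .$$
Finally, $\|g\|^2=2h^2(R,p_0)$ and $\|d\|^2=2h^2(p_0,p_1)$. $\square$

*Proof of part (a).* Set
$$\eta=4\sqrt\varepsilon,\qquad m=\lceil438\,n\Lambda\rceil,\qquad N=m+\lceil3000\,n\Lambda/\gamma^2\rceil.$$
We may assume that $\mathcal T_\varepsilon$ is nonempty. Let $\mathcal N$ be a maximal subset of $\mathcal T_\varepsilon$ whose pairwise distances exceed $\eta$. It is finite, and every task in $\mathcal T_\varepsilon$ is within $\eta$ of it.

**Step 1: The owner's learner bounds the net.** Fix $P_0\in\mathcal N$ and $r\ge\eta$. Let $\mathcal B$ be the set of net points within $r$ of $P_0$, and draw $P$ uniformly from $\mathcal B$.

The kernel $M_1$ is a function of $S$. By Markov's inequality, it is within $\eta/2$ of $P$ with probability at least $3/4$, in which case it identifies $P$. Fano's inequality, (2) and (4) give
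$$\tfrac34\ln|\mathcal B|\le\ln2+I(P;S)\le\ln2+12n\Lambda(r^2+\varepsilon).$$
Since $r^2\ge16\varepsilon\ge16/n$, we obtain $\ln|\mathcal B|\le18n\Lambda r^2$. Summing over the shells $2^j\eta<h(P_0,P_1)\le2^{j+1}\eta$ yields
$$\sum_{P_1\in\mathcal N\setminus\{P_0\}}e^{-mh^2(P_0,P_1)/6}\le\sum_{j\ge0}e^{(72n\Lambda-m/6)4^j\eta^2}\le\sum_{j\ge0}e^{-16\cdot4^j}<1.\tag{5}$$

**Step 2: A rough model.** For distinct net points $P_0,P_1$, form $L$ from their joint laws on $\mathcal X\times\mathcal Y$. Say that $P_1$ *beats* $P_0$ if $\prod_{t\le m}L(X_t,A_t)\ge1$. Exchanging the two points inverts $L$, so at least one beats the other.

Let $\Delta(P_0)$ be the largest distance from $P_0$ to a point that beats it, or zero if there is none. Let $\hat P$ minimize $\Delta$ over $\mathcal N$. For every $P_0\in\mathcal N$,
$$h(\hat P,P_0)\le\max\{\Delta(\hat P),\Delta(P_0)\}=\Delta(P_0).$$

Fix the true task $P\in\mathcal T_\varepsilon$ and a net point $P_0$ within $\eta$ of it. Let $V=2\sum_{t\le m}h^2(M_t,P_0)$, so that $\mathbb EV\le2m(\sqrt\varepsilon+\eta)^2=50m\varepsilon$. Applying Lemma 3 successively, conditionally on $(S,T_{t-1})$, gives
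$$\mathbb E\Big[e^{-V}\prod_{t\le m}L(X_t,A_t)\Big]\le e^{-mh^2(P_0,P_1)/3}.$$
Together with (5), this implies
$$\mathbb E\,e^{m\Delta(P_0)^2/6-V}\le1+\sum_{P_1\ne P_0}e^{mh^2(P_0,P_1)/6}\,\mathbb E\big[e^{-V}\mathbf 1\{P_1\text{ beats }P_0\}\big]\le2 .$$
By Jensen's inequality, $\mathbb E\,\Delta(P_0)^2\le300\varepsilon+6\ln2/m\le301\varepsilon$. Hence $\mathbb E\,h^2(P,\hat P)\le(4+\sqrt{301})^2\varepsilon$, and (4) gives
$$\mathbb E\,\mathrm{KL}(P\Vert\hat P^\circ)\le6000\,\Lambda\varepsilon.$$

**Step 3: Imitating the service.** Draw $P$ from any prior on $\mathcal T_\varepsilon$. Apply Lemma 1 with $Z$ a fresh sample of size $n$, and then (2) with the reference law generated by $D$ and $\hat P^\circ$:
$$I(P;T_N\mid T_m)\le I(P;Z\mid T_m)\le6000\,n\Lambda\varepsilon.$$
By the chain rule, some $t\in(m,N]$ has $I(P;A_t\mid X_t,T_{t-1})\le2\gamma^2\varepsilon$. This information equals $\mathbb E\,\mathrm{KL}(\bar M\Vert Q)$, where
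$$\bar M=\mathbb E[M_t\mid P,T_{t-1}],\qquad Q=\mathbb E[M_t\mid T_{t-1}].$$
Thus $\mathbb E\,h^2(\bar M,Q)\le\gamma^2\varepsilon$. By convexity, $\mathbb E\,h^2(P,\bar M)\le\varepsilon$. Minkowski's inequality now gives $\mathbb E\,h^2(P,Q)\le(1+\gamma)^2\varepsilon$.

The model $Q$ is a function of the transcript, so Lemma 2 removes the prior. $\square$

*Proof of part (b).* Set
$$k=\lfloor\log_2|\mathcal Y|\rfloor,\quad a=\lceil\log_2(1/\varepsilon)\rceil,\quad K=\lfloor n\varepsilon(a+k)/32\rfloor,\quad\tau=\sqrt{64C\varepsilon}.$$
Then $a+k\ge\Lambda/2$, and $\tau\le1$ when $c$ is small. Identify $\mathbb F_2^k$ with a subset of $\mathcal Y$, and use two fixed labels to represent bits.

**The tasks.** For $s\in\mathbb F_2^K$, the task $P_s$ has two equally likely types of input.

- *Type I* is a uniform pair $(B,w)\in\mathbb F_2^{(a+k)\times K}\times\mathbb F_2^{a+k}$. Let $v=Bs+w$. The label is the last $k$ bits of $v$ if its first $a$ bits vanish, and $0^k$ otherwise.
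- *Type II* is a uniform $u\in\mathbb F_2^K$. The label is $\langle u,s\rangle$, flipped with probability $(1-\tau)/2$.

**The pipeline.** An example has type I and a nonzero label with probability at least $\varepsilon/8$. Such an example reveals $v$. Since $B$ is independent of $v$, it supplies $a+k$ uniformly random linear equations in $s$.

By a Chernoff bound, $S$ supplies at least $2K$ such equations except with probability $e^{-n\varepsilon/64}$. These determine $s$ except with probability $2^{-K}$. For small $c$, the total failure probability is at most $1/(32C)$.

The pipeline answers $0^k$ on type I inputs. On type II inputs it samples from $P_s$ if it has determined $s$, and returns a fair bit otherwise. Its expected squared Hellinger loss is at most
$$\frac\varepsilon2+\frac1{32C}\cdot\frac{\tau^2}4=\varepsilon .$$
So every $P_s$ lies in $\mathcal T_\varepsilon$.

**The extractor.** For $s\ne s'$, type II inputs alone give
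$$h^2(P_s,P_{s'})\ge\tfrac14\big(1-\sqrt{1-\tau^2}\big)\ge\tau^2/8=8C\varepsilon.$$
If an extractor has loss at most $C\varepsilon$, then $h^2(P_s,Q)<2C\varepsilon$ with probability at least $1/2$, and in that case $Q$ identifies $s$. For uniform $s$, Fano's inequality shows that its view contains at least $(K/2-1)\ln2$ nats about $s$.

A type I answer is constant. Given $S$ and the past, a type II answer has divergence at most $\tau^2$ from a fair bit. By (2) and the chain rule, $N$ adaptive queries reveal at most $N\tau^2$ nats about $S$, and hence about $s$. Therefore
$$N\ge\frac{(K/2-1)\ln2}{64C\varepsilon}\ge cn\Lambda$$
for sufficiently small $c$. $\square$

### A.4 Proof of Theorem 4 (Hard labels)

Let $H_2$ be the binary entropy function. Set $\beta=1/(\mu-1)$ and $\kappa=\beta H_2(\varepsilon)$, and assume $\varepsilon\le1/2$.

**The extractor.** First make $n$ honest queries. Then, while some input $x$ has $I(f;M(x))>\kappa$ under the current posterior, query the first such input. An input that has been queried carries no further information, so the process stops. Output the posterior majority value of $f(x)$ at each $x$.

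**Number of queries.** Let $T$ be the final transcript, padded to a fixed length. Apply Lemma 1 with $Z=((X_t,f(X_t)))_{t\le n}$, followed by Fano's inequality:
$$I(f;T\mid T_n)\le\sum_{t\le n}H\big(f(X_t)\mid A_t\big)\le nH_2(\varepsilon).$$
By the chain rule, the left side is at least $\kappa$ times the expected number of additional queries. The expected total is therefore at most $n+n/\beta=\mu n$.

**Error.** Fix a final transcript and an input $x$. Under the posterior, let $u\le1/2$ be the probability that the extractor errs at $x$, and let $v$ be the probability that $M$ errs there. Fano's inequality and the stopping rule give
$$H_2(u)-H_2(v)\le I(f(x);M(x))\le\kappa\le\beta\varepsilon(\ell+1),\qquad\ell=\ln(1/\varepsilon).\tag{6}$$

We claim that $u\le(1+\gamma)(v+\beta\varepsilon)$. Suppose not. Then $z=u-v$ satisfies both $z>(1+\gamma)\beta\varepsilon$ and $z\ge\gamma u/(1+\gamma)$. Since $-H_2''\ge1/u$ on $(0,u]$, Taylor's theorem gives
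$$H_2(u)-H_2(v)\ge z\ln\frac{1-u}u+\frac{z^2}{2u},$$
and both terms on the right are nonnegative.

- If $u\ge\varepsilon\ell^2$, the second term is at least $\gamma^2\varepsilon\ell^2/(2(1+\gamma)^2)$.
- If $u<\varepsilon\ell^2$, the first term is at least $(1+\gamma)\beta\varepsilon(\ell-2\ln\ell-\ln2)$.

Either bound contradicts (6) once $\ell$ is large in terms of $\beta$ and $\gamma$. This proves the claim.

Averaging over $x\sim D$ and the transcript, and using $\mathbb Ev\le\varepsilon$, bounds the error by $(1+\gamma)(1+\beta)\varepsilon$. Finally, $1+\beta=\mu/(\mu-1)$. $\square$

### A.5 Proof of Theorem 5 (Escaping the law)

*Proof of part (a).* We use the theorem of Impagliazzo and Luby [15] in the following form. If infinitely-often one-way functions do not exist, then for every polynomial-time function $g$ and inverse polynomial $\zeta$ there is a probabilistic polynomial-time algorithm $\mathsf{Inv}$ such that, for uniform $r$ and all large lengths, $(r,g(r))$ and $(\mathsf{Inv}(g(r)),g(r))$ are within total variation $\zeta$. Using such inverters for prediction goes back to Impagliazzo and Levin [16].

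Let $r$ contain the coins that generate $P$, $S$, the honest transcript $T_N$ and a fresh example $(X,Y)$. Let $g(r)=(1^\lambda,T_N,X)$. Let $Q^*=\mathbb E[P\mid T_N]$, which satisfies the law on average by Appendix A.1.

On input $x$, run $\mathsf{Inv}(1^\lambda,T_N,x)$ and compute $Y$ from the returned coins. The law of this label is within expected total variation $\zeta$ of $Q^*(\cdot\mid x)$. The empirical distribution $\hat Q(\cdot\mid x)$ of $\lceil|\mathcal Y|/\zeta^2\rceil$ independent runs is then within expected total variation $2\zeta$ of $Q^*(\cdot\mid x)$.

Put $\xi=\sqrt\zeta$. The extractor outputs a circuit for
$$Q=(1-\xi)\hat Q+\xi\,\mathrm{Unif}(\mathcal Y),$$
with the transcript and the inverter's coins built in. Bounding KL by the chi-squared divergence gives
$$\mathbb E\,\mathrm{KL}(Q^*\Vert Q)\le\frac{4|\mathcal Y|}\xi\,\mathbb E\big(\mathrm{TV}(Q^*(\cdot\mid x),\hat Q(\cdot\mid x))+\xi\big)^2\le\frac{8|\mathcal Y|}\xi(2\zeta+\xi^2)=24|\mathcal Y|\xi .$$
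Since $Q$ is independent of $P$ given $T_N$,
$$\mathbb E\,\mathrm{KL}(P\Vert Q)=\mathbb E\,\mathrm{KL}(P\Vert Q^*)+\mathbb E\,\mathrm{KL}(Q^*\Vert Q).$$
Taking $\xi=1/(24|\mathcal Y|\,p(\lambda))$ completes the proof. $\square$

*Proof of part (b).* Let $F_s:\{0,1\}^\lambda\to\{0,1\}$ be a pseudorandom function with a uniform key $s\in\{0,1\}^\lambda$ [17, 18]. Fix a dyadic constant $0<\rho\le\min\{\alpha,1\}/2$.

With probability $\rho$, the input is a random index $i\in[\lambda]$, each index having conditional probability at least $1/(2\lambda)$, and the label is $s_i$. Otherwise the input is a uniform $z\in\{0,1\}^\lambda$ and the label is $F_s(z)$.

With $n=\lambda^2$ examples, the owner learns $s$ except with negligible probability. It returns the uniform distribution on indices and the point mass at $F_s(z)$ on other inputs. If it has not learned $s$, it always returns the uniform distribution. Its loss is $(\rho+o(1))\ln2\le\alpha$.

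Up to negligible error, the service can be simulated with oracle access to $F_s$. For every efficient extractor and a fresh $z$, pseudorandomness therefore gives $\mathbb E\,Q(F_s(z)\mid z)\le1/2+o(1)$. By convexity, $-\ln q\ge\ln2+1-2q$. So the extractor's loss is at least $(1-\rho)(\ln2-o(1))\ge\ln2-\alpha$. $\square$

**Remark.** Placing a key in rare examples is a standard device in the hardness of learning. Ghazi, Manurangsi and Steinke [6] give a computational defense for a more natural task, hashed parities, from LPN in the random oracle model. Part (b) is included to show that the assumption identified in part (a) is the right one, up to the usual gap between infinitely-often and standard security.
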